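# Submodular Maximisation Subject to a Matroid Constraint: The Query Cost of the Exact Optimal Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast algorithms for submodular maximisation subject to a matroid constraint fall short of the optimal ratio by some $\epsilon$, and their cost grows as $\epsilon$ shrinks. In this work we study the cost of removing this error. For monotone functions and any matroid of rank $r$ on $n$ elements, we give a randomised algorithm that attains $1-\frac1e$ with high probability using $n\,r^{O(1)}\log n$ oracle calls. It evaluates the function on infeasible sets, and we prove that this is necessary. An algorithm that evaluates only feasible sets needs $\Omega(n^2/\log^4 n)$ calls to attain $1-\frac1e$ with constant probability, even on a partition matroid of rank $O(\log n)$. At this rank the bound is tight up to logarithmic factors. For general non-negative functions, we show that the optimal constant $\chi$, previously reached only up to a fixed $\epsilon$, is attained in expectation with polynomially many oracle calls and unrestricted computation.

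## 1 Introduction

Submodular maximisation subject to a matroid constraint includes welfare maximisation, coverage and many assignment problems. Its best algorithms estimate averages of the objective by sampling, so they trade accuracy against running time.

For monotone functions, the greedy algorithm gives a $\frac12$-approximation [1]. The optimal ratio is $1-\frac1e$ [2]. It is attained by the continuous greedy algorithm [3] and by the local search of Filmus and Ward [4]. Faster algorithms settle for $1-\frac1e-\epsilon$. They include those of Badanidiyuru and Vondrák [5], Buchbinder and Feldman [6], and Ganz Rozenman et al. [7]. Most recently, Terao [8] obtained $n\cdot\mathrm{poly}(1/\epsilon,\log n)$ oracle calls for every matroid.

The usual way to remove $\epsilon$ is to guess an optimal element, which costs another factor of $n$. To our knowledge, every earlier bound for the exact ratio that is polynomial in $n$ and $r$ is at least quadratic in $n$. Under a cardinality constraint, by contrast, greedy attains $1-\frac1e$ with $O(nr)$ calls, all on feasible sets.

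For non-monotone functions, Segui-Gasco and Shin [9] accelerated the measured continuous greedy algorithm [10], obtaining $\frac1e-\epsilon$ at a cost that grows roughly as $\epsilon^{-4}$. Their trade-off between sampling error and running time is the starting point of this work. Chen et al. [11] have since identified the optimal constant $\chi\in[0.464,0.471]$. Their algorithm achieves $\chi-\epsilon$ for each fixed $\epsilon$, with no claim of polynomial dependence on $1/\epsilon$.

Less is known about lower bounds at achievable ratios. The best randomised bound we know of is the $\tilde\Omega(n)$ of Peng and Rubinstein [12]. For the exact ratio $1-\frac1e$, there are lower bounds on adaptive rounds [13], and a superlinear bound for deterministic algorithms under a knapsack constraint [14].

Our contribution consists of three theorems. The first removes the error at a cost that is nearly linear in $n$.

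**Theorem 1.1.** *Let $f$ be non-negative, monotone and submodular, and let $\delta\in(0,\frac12)$. For every matroid, a polynomial-time randomised algorithm makes $O(nr^{22}\log(n/\delta))$ oracle calls and, with probability at least $1-\delta$, returns an independent set of value at least $\left(1-\frac1e+\frac1{3000r^5}\right)\mathrm{OPT}$.*

The exponent of $r$ is not optimised, and the bound is of interest when $r$ is small compared with $n$. The algorithm evaluates $f$ on dependent sets. A *feasible-query* algorithm is one that never does so.

**Theorem 1.2.** *There is a constant $C$ with the following property. For all large $n$, there are a partition matroid of rank $r\le C\log n$ on $n$ elements and a distribution over non-negative monotone submodular functions such that any randomised feasible-query algorithm making at most $Q$ value oracle calls achieves $(1-\frac1e-n^{-C})\mathrm{OPT}$ with probability at most*
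$$\frac{(Q+1)r^4}{n^2}+\frac2n .$$

At logarithmic rank, attaining $1-\frac1e$ with constant probability therefore takes $\tilde\Theta(n^2)$ feasible queries (the upper bound is Lemma 3.4), while $\tilde O(n)$ unrestricted queries suffice. We know of no earlier superlinear bound for randomised algorithms on this problem at an achievable ratio, in either model. Theorem 1.2 does not cover guarantees that hold only in expectation.

**Theorem 1.3.** *For every non-negative submodular function and every matroid, a randomised algorithm makes $n^{O(1)}$ oracle calls and returns an independent set of expected value at least $\left(\chi+\frac1{4n^2}\right)\mathrm{OPT}$. Computation between calls is unrestricted.*

Theorem 1.1 uses the potential of [4]. Its new ingredient is a short list of nearly neutral swaps, one of which must lead to progress. Theorem 1.2 combines a hidden optimum, as in [2], with a hidden defect in a linear system, in the spirit of decision-tree lower bounds for search problems [15]. Theorem 1.3 follows the duality argument of [11]. We add a polynomial bound on its multipliers and a step that recovers the remaining error.

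**Definitions.** A function $f:2^E\to\mathbb R^+$ is submodular if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq E$. It is supermodular if the reverse inequality holds. We write $f_S(a)=f(S+a)-f(S)$.

The matroid $\mathcal M=(E,\mathcal I)$ has $n$ elements, rank $r\ge1$ and polytope $P(\mathcal M)$. Loops are discarded. We access $f$ through a value oracle and $\mathcal I$ through an independence oracle, and set $\mathrm{OPT}=\max_{S\in\mathcal I}f(S)$.

**Lemma 1.4** (Brualdi [16]). *Let $B$ and $Z$ be bases.*

*(i) There is a bijection $\phi:B\setminus Z\to Z\setminus B$ such that each $B-b+\phi(b)$ is a base.*

*(ii) For each $z\in Z\setminus B$ there is $b\in B\setminus Z$ such that $B-b+z$ and $Z-z+b$ are both bases.*

The random set $R(\mathbf y)$ contains each $a\in E$ independently with probability $y_a$. The multilinear extension of $f$ is $F(\mathbf y)=\mathbb E f(R(\mathbf y))$.

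**Lemma 1.5** (see [17]). *Let $f$ be non-negative and submodular.*

*(i) $F(\mathbf y)\ge\int_0^1 f(\{a:y_a>\lambda\})\,d\lambda$.*

*(ii) Any $\mathbf y\in P(\mathcal M)$ can be rounded, with polynomially many oracle calls, to an independent set of expected value at least $F(\mathbf y)$.*

## 2 Algorithm

In Sections 2 and 3, $f$ is monotone. We subtract $f(\emptyset)$, which can only make the guarantee harder to meet. If the greedy solution then has value zero, it is optimal. Otherwise we divide $f$ by this value, so that $1\le\mathrm{OPT}\le2$.

The Filmus–Ward potential and its marginal values, for $a\notin A$, are
$$\Phi(A)=\int_0^1\frac{e^t}{t}F(t\mathbf 1_A)\,dt,\qquad \Phi_A(a)=\int_0^1e^t\,\mathbb E f_{R(t\mathbf 1_A)}(a)\,dt .$$
The function $\Phi$ is monotone and submodular, with marginal values at most 4.

Set $\eta=1/(500r^6)$. We write $\hat\Phi_A(a)$ for a sampled estimate of $\Phi_A(a)$ with error at most $\eta$. A *swap* replaces a base $B$ by a base $B-b+a$. Its estimated gain is $\hat\Phi_{B-b}(a)-\hat\Phi_{B-b}(b)$.

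> **Algorithm 1: Lateral Local Search**
>
> Start from any base $B$.
>
> 1. While some swap has estimated gain at least $3\eta$, perform it.
> 2. For each $b\in B$ and each $z\in\text{Shortlist}(B,b)$, let $B'=B-b+z$. If some swap from $B'$ has estimated gain at least $16r\eta$, let $B$ be the result of that swap and return to Step 1.
> 3. Among $B$ and the bases $B'$ from the last execution of Step 2, return one that maximises $f$.

> **Algorithm 2: Shortlist$(B,b)$**
>
> 1. Let $C_b$ consist of all $a\notin B$ such that $B-b+a$ is a base and $\hat\Phi_B(a)\ge\hat\Phi_{B-b}(b)-8r\eta$.
> 2. Set $G=\emptyset$. While $|G|<2r$ and $G\ne C_b$, add to $G$ an element $a\in C_b\setminus G$ maximising $f_G(a)$.
> 3. Return $G$.

The set $C_b$ holds the nearly neutral replacements for $b$. Trying all of them would cost a second factor of $n$. Algorithm 2 selects at most $2r$ of them by a greedy procedure that ignores the matroid.

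## 3 Algorithm Analysis

We treat feasibility, the approximation ratio and the running time in turn. Until the last part, we assume that all estimates are accurate.

### Feasibility

Every move is a swap, so the output is a base.

### Approximation Ratio

Fix an optimal base $O$, and let $o\in O$ maximise $f(o)$. Then $f(o)\ge f(O)/r$. For a base $B$, define weights $w_B(a)=\Phi_{B-a}(a)$ and write $w_B(Z)=\sum_{a\in Z}w_B(a)$. Define also
$$s(S)=f(S)+\sum_{a\in O}f_{S-a}(a)-f(O),\qquad \sigma(B)=\int_0^1e^t\,\mathbb E\,s(R(t\mathbf 1_B))\,dt .$$
Both are non-negative, by submodularity and monotonicity. The next lemma is the inequality of [4] with its slack retained.

**Lemma 3.1.** *Every base $B$ satisfies*
$$e f(B)=(e-1)f(O)+\sigma(B)-\big(w_B(O)-w_B(B)\big).$$

*Proof.* Let $Y=\int_0^1e^tF(t\mathbf 1_B)\,dt$. Integration by parts gives
$$w_B(B)=\int_0^1e^t\tfrac{d}{dt}F(t\mathbf 1_B)\,dt=ef(B)-Y .$$
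The definition of $\sigma$ gives $w_B(O)=\sigma(B)+(e-1)f(O)-Y$. Subtracting proves the claim. ∎

Call $B$ *$\tau$-stable* if no swap increases $\Phi$ by more than $\tau$. In that case, whenever $a\notin B$ and $B-b+a$ is a base, we have $w_B(a)\le\Phi_{B-b}(a)\le w_B(b)+\tau$. Lemma 1.4(i) then gives
$$w_B(Z)\le w_B(B)+r\tau\quad\text{for every base }Z. \tag{1}$$

Next we show that a shortlist contains a partial substitute for $o$. Put
$$g(z)=f(o)+f(O-o+z)-f(O).$$

**Lemma 3.2.** *If $o\in C_b$, then some $z\in\mathrm{Shortlist}(B,b)$ has $g(z)\ge1/(6r^2)$.*

*Proof.* Let $G$ be the shortlist. If $o\in G$, take $z=o$. Otherwise $|G|=2r$, and we set $\gamma=\max_{z\in G}g(z)$.

Since $f(o)\ge f_{O-o}(o)$, every $z$ satisfies $f_{O-o}(z)\le g(z)$. Add the elements of $G$ to $O-o$. Use the definition of $g$ for the first element, and this inequality for the others. This gives
$$f(G\cup(O-o))\le f(O)-f(o)+2r\gamma .$$
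In particular, $f(G)\le f(O)+2r\gamma$. The element $o$ was available at every greedy step, so
$$f_G(o)\le \frac{f(G)}{2r}\le \frac{f(O)}{2r}+\gamma.$$
Consequently,
$$f(O)\le f(G\cup(O-o))+f_G(o)\le f(O)-f(o)+\frac{f(O)}{2r}+(2r+1)\gamma .$$
Hence $(2r+1)\gamma\ge f(O)/(2r)\ge1/(2r)$. ∎

**Lemma 3.3.** *Algorithm 1 returns a base of value at least $(1-\frac1e)f(O)+r\eta/e$.*

*Proof.* Suppose not. By Lemma 3.1, every base $Z$ compared in Step 3 satisfies
$$w_Z(O)-w_Z(Z)>\sigma(Z)-r\eta. \tag{2}$$
The final base $B$ is $5\eta$-stable, so (1) and (2) give $\sigma(B)<6r\eta$.

In the integral defining $\sigma$, each singleton subset of the base has weight at least
$$\int_0^1t(1-t)^{r-1}dt\ge\frac1{2r^2}. \tag{3}$$
We have $s(\{o\})\ge f(o)\ge1/r$. So $o\in B$ would imply $\sigma(B)\ge1/(2r^3)>6r\eta$. Hence $o\notin B$.

By Lemma 1.4(ii), choose $b\in B\setminus O$ such that $B-b+o$ and $O-o+b$ are bases. Applying (1) to $O-o+b$ and using (2) gives $w_B(o)>w_B(b)-6r\eta$. Therefore $o\in C_b$.

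Take $z$ from Lemma 3.2, and put $A=B-b$ and $B'=A+z$. The base $B'$ is $18r\eta$-stable. Applying (1) and (2) to it in the same way gives
$$\sigma(B')+w_{B'}(b)-w_{B'}(o)<19r^2\eta. \tag{4}$$

Membership of $z$ in $C_b$ gives $\Phi_B(z)\ge\Phi_A(b)-10r\eta$. Stability of $B$ shows that $\Phi_A(z)$ and $\Phi_A(o)$ are both at most $\Phi_A(b)+5\eta$. Thus
$$w_{B'}(b)=\Phi_A(b)+\Phi_B(z)-\Phi_A(z)\ge\Phi_A(o)-20r\eta .$$
Substitute this into (4) and write $R=R(t\mathbf 1_{B'})$. We obtain
$$\int_0^1e^t\,\mathbb E\big[s(R)+f_{R-z}(o)-f_{R-o}(o)\big]dt<39r^2\eta=\frac{0.078}{r^4}.$$

The bracket is always non-negative, because $R-z\subseteq R-o$. At $R=\{z\}$ it equals
$$f(o)+f(z)+\sum_{a\in O-o}f_{\{z\}-a}(a)-f(O)\ge g(z).$$
By (3) and Lemma 3.2, the integral is at least $1/(12r^4)$. This is a contradiction. ∎

### Running Time

*Proof of Theorem 1.1.* A move in Step 1 increases $\Phi$ by at least $\eta$. In Step 2, the first swap loses at most $10r\eta$ and the second gains at least $14r\eta$. Since $0\le\Phi\le4r$ on bases, there are $O(r^7)$ moves.

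Between moves we examine $O(r^2)$ bases, each with at most $nr$ swaps. This makes $O(nr^{10})$ estimates and independence calls in total, and the shortlists use no more value calls than that.

Each estimate averages fresh samples of $e^tf_{R(t\mathbf 1_A)}(a)\in[0,2e]$, with $t$ uniform in $[0,1]$. By Hoeffding's inequality, $O(r^{12}\log(n/\delta))$ samples per estimate make all estimates accurate with probability at least $1-\delta$. We stop the algorithm if it exceeds the bound on the number of moves.

Finally, $\mathrm{OPT}\le2$ gives $r\eta/e\ge\mathrm{OPT}/(3000r^5)$, so Lemma 3.3 yields the stated ratio. ∎

For comparison, we record what the standard guessing argument gives.

**Lemma 3.4.** *For monotone $f$, a feasible-query algorithm attains $1-\frac1e$ with probability at least $\frac23$ using $n^2r^{O(1)}\log n$ calls.*

*Proof.* Guess $o$, contract it, and run Step 1 alone. Only independent sets are evaluated. Lemma 3.1 and (1), applied to the contracted instance, give total value at least
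$$f(o)+\left(1-\tfrac1e\right)(f(O)-f(o))-\tfrac{5r\eta}{e}\ge\left(1-\tfrac1e\right)f(O).\qquad∎$$

## 4 Lower Bound for Feasible Queries

In our hard instance, the value of an independent set almost always depends only on which parts it meets. The optimum shows itself in two cases: when a query contains two optimal elements, and when the parts it meets form one of a few hidden patterns. We first construct and hide these patterns, and then build the objective.

Identify a function $P$ on subsets with a multilinear polynomial in the indicator variables $x_i$. Write
$$\partial_iP(T)=P(T+i)-P(T-i),\qquad \partial_A=\prod_{i\in A}\partial_i,\qquad D=\sum_i\partial_i.$$
Following [18], call $P$ *harmonic* if $DP=0$. We use three elementary facts:

- A harmonic function is constant along the main diagonal. It therefore takes equal values on the empty set and the full set.
- A product of harmonic functions of disjoint sets of variables is harmonic.
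- A multilinear polynomial in differences $x_a-x_b$ over disjoint pairs is harmonic.

Let $p$ be the least multiple of 4 above $C_1\log n$, and set $m=C_2p$ and $r=10m$. Here $C_1$ is a large constant and $C_2$ is a large multiple of 1000. Throughout, $n$ is large and $c>0$ denotes an absolute constant that does not depend on $C_1$ or $C_2$.

We classify sets $X\subseteq[m]$ by their density $|X|/m$. A set is *lower* if its density lies in $(0.05,0.49]$, *middle* if it lies in $(0.49,0.51)$, *upper* if it lies in $[0.51,0.95)$, and *polar* otherwise.

### Hidden Patterns

A *key* $\omega$ consists of three independent, uniformly random objects:

- a sequence of $p$ disjoint ordered pairs $(a_j,b_j)$ in $[m]$;
- a matrix $\Lambda\in\mathbb F_2^{t\times p}$, where $t=3p/4$;
- a vector $\beta\in\mathbb F_2^t$.

Given $X$, let $z_j(X)=x_{a_j}-x_{b_j}$. Draw independent bits $\zeta_j$ with $\Pr[\zeta_j=1]=(1+z_j(X))/2$, and define
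$$h_\omega(X)=2^t\Pr[\Lambda\zeta=\beta].$$
This function is multilinear in the $z_j$, so it is harmonic. Its values lie in $[0,2^p]$.

Call $X$ *bad for $\omega$* in either of two cases:

- $X$ is middle, and $h_\omega$ is non-zero somewhere within Hamming distance 2 of $X$;
- $X$ is polar, and $h_\omega(X)\ne1$.

**Lemma 4.1.** *Each fixed $X$ is bad for a random key with probability at most $m^2e^{-cp}$.*

*Proof.* Call $j$ free if $z_j(X)=0$. The bits $\zeta_j$ are uniform at free indices and determined at all others. Reveal the pairs one at a time; together they use at most $m/500$ coordinates.

Suppose the density of $X$ lies in $[0.48,0.52]$. Each index is then free with conditional probability at most $0.55$. By Hoeffding's inequality, at most $0.6p$ indices are free, except with probability $e^{-\Omega(p)}$. In that event $\zeta$ has at most $2^{0.6p}$ possible values. Each of them solves $\Lambda\zeta=\beta$ with probability $2^{-t}$, so $h_\omega(X)\ne0$ with probability at most $2^{-0.15p}$. A union bound over at most $m^2$ nearby sets handles the middle case.

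If $X$ is polar, each index is free with conditional probability at least $0.89$. So at least $0.85p$ indices are free, except with probability $e^{-\Omega(p)}$. The corresponding columns of $\Lambda$ have rank $t$, except with probability at most $2^{t-0.85p}$. When they do, $\Lambda\zeta$ is uniform and $h_\omega(X)=1$. ∎

The next lemma shows that a harmonic function can separate any small collection of upper sets from any small collection of lower sets.

**Lemma 4.2.** *Let $\mathcal X$ be a family of at most $N$ subsets of $[m]$, and let $L\subseteq[m]$ have size at most $4p$. There is a harmonic function $\theta:2^{[m]}\to[0,1]$ that does not depend on the coordinates in $L$, equals 1 on the upper sets in $\mathcal X$, and is at most $Ne^{-cm}$ on the lower sets in $\mathcal X$.*

*Proof.* Choose $m/1000$ random disjoint ordered pairs outside $L$. Given $X$, draw bits $\zeta_j$ from these pairs as above. Call $Y$ *consistent* if these bits have positive probability when drawn from $Y$ with the same pairs. Let $\theta(X)$ be the probability that some upper set in $\mathcal X$ is consistent.

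For fixed pairs, this probability is multilinear in the differences $z_j(X)$. Hence $\theta$ is harmonic. The set $X$ is always consistent, so $\theta=1$ on the upper sets in $\mathcal X$.

Now let $X$ be lower and $Y$ upper. Throughout the choice of pairs, each of $Y\setminus X$ and $[m]\setminus Y$ has at least $m/100$ available coordinates. With conditional probability at least $10^{-4}$, the next pair has $a_j\in Y\setminus X$ and $b_j\notin Y$. Then $z_j(Y)=1$ and $z_j(X)\le0$. So with probability at least $\frac12$ we get $\zeta_j=0$, which rules out $Y$.

Thus $Y$ is consistent with probability at most $e^{-cm}$. A union bound over $Y$ finishes the proof. ∎

Let $\Pi$ be the orthogonal projection of $\mathbb R^{2^{[m]}}$ onto the harmonic functions that vanish at $\emptyset$. Let $\xi_1,\xi_2$ be independent standard Gaussian vectors in $\mathbb R^{2^{[m]}}$. Let $\iota(X)$ be the indicator of $|X|\ge m/2$. Define
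$$H_\omega=h_\omega\iota+4^m\Pi\xi_1+r^{-5}\xi_2 .$$

**Lemma 4.3.** *For a random key $\omega$, an algorithm making at most $N=n^2+3$ adaptive queries to $H_\omega$ queries a set that is bad for $\omega$ with probability at most $1/n$.*

*Proof.* We may assume that the algorithm is deterministic, never repeats a query, and queries $\emptyset$ first. Fix two keys $\omega,\omega'$. Stop the algorithm just before its first query that is bad for either key. We claim that the stopped transcripts under $H_\omega$ and $H_{\omega'}$ are close in total variation.

*A formula for the divergence.* Write $H_\omega(X)=\langle\alpha_X,\xi+\mu_\omega\rangle$, where
$$\xi=(\xi_1,\xi_2),\qquad\alpha_X=(4^m\Pi\delta_X,\ r^{-5}\delta_X),\qquad\mu_\omega=(0,\ r^5h_\omega\iota),$$
and $\delta_X$ is the unit vector at $X$. Orthonormalise the vectors $\alpha_X$ in the order in which they are queried. Given the past, each answer reveals one new Gaussian coordinate of variance one.

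By the chain rule, the Kullback–Leibler divergence between the two transcripts is
$$\tfrac12\,\mathbb E\,\|\mathrm{proj}_V(\mu_\omega-\mu_{\omega'})\|^2 .$$
Here $V$ is the span of the $\alpha_X$ over the family $\mathcal X$ of answered queries. To bound the projection, it suffices to find a short vector that has the same inner products with these $\alpha_X$ as $\mu_\omega-\mu_{\omega'}$.

*A short vector.* Apply Lemma 4.2 to $\mathcal X$, with $L$ the set of coordinates used by the two keys. The function $\Delta=(h_\omega-h_{\omega'})\theta$ is harmonic. Unless the transcript is empty, $\Delta(\emptyset)=0$, and so $\Pi\Delta=\Delta$.

Let $d$ equal $(h_\omega-h_{\omega'})(\iota-\theta)$ on $\mathcal X$ and zero elsewhere. On the polar and middle sets of $\mathcal X$ we have $h_\omega=h_{\omega'}$, because none of them is bad. On its upper sets, $\iota=\theta=1$. On its lower sets, $|d|\le2^pNe^{-cm}$.

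The vector $(4^{-m}\Delta,\ r^5d)$ has the required inner products. For large $C_1$ and $C_2$, its squared norm is at most
$$16^{-m}2^m4^p+r^{10}4^pN^3e^{-2cm}\le2^{-p}.$$
By Pinsker's inequality, the total variation distance is at most $2^{-p/2}$.

*Conclusion.* Now take $\omega$ and $\omega'$ independent, and put $\pi=Nm^2e^{-cp}$. The unstopped run on $H_{\omega'}$ is independent of $\omega$. By Lemma 4.1, the stopped run on $H_{\omega'}$ therefore ends at a set bad for $\omega$ with probability at most $\pi$. Under $H_\omega$, the same event has probability at most $\pi+2^{-p/2}$.

By independence again, the run on $H_\omega$ ends at a set bad for $\omega'$ with probability at most $\pi$. So it meets a bad set with probability at most $2\pi+2^{-p/2}\le1/n$. ∎

### The Objective

Except with probability at most $1/n$, all entries of $\Pi\xi_1$ and $\xi_2$ are at most $r$ in absolute value. We assume this from now on; otherwise we take $f=0$. Then $|H_\omega|\le5^m$. We regard $H_\omega$ as a function of $T\subseteq[r]$ through $T\cap[m]$.

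Put $K=r/4$ and $Z=\int_K^\infty e^{-y}y^r\,dy$. With $x=\mathbf 1_T$, define
$$U_0(T)=\frac1Z\int_K^\infty e^{-y}\prod_{i=1}^r(y-x_i)\,dy,\qquad W(T)=\frac1{(9m)!}\int_0^\infty e^{-y}\prod_{i=m+1}^r(y-x_i)\,dy .$$
We have $U_0(\emptyset)=1$, and the substitution $y\mapsto y+1$ shows that $U_0([r])\ge1/e$.

By inclusion–exclusion, $W(T)$ is the probability that a random permutation of $[r]\setminus[m]$ has no fixed point in $T$. Hence $W(\emptyset)=1$ and $\frac13\le W\le1$.

On both products, $D$ acts as $-d/dy$. Integration by parts therefore gives
$$(1+D)U_0=\rho\left(1-\tfrac1K\right)^{|T|},\qquad|(1+D)W|\le\frac1{(9m)!},\qquad\text{where }\rho=\frac{e^{-K}K^r}{Z}. \tag{5}$$

The density $e^{-y}y^r/r!$ has mean and variance $r+1$, so it puts at least half of its mass on $[K,2r]$. Thus $r!/2\le Z\le r!$. This gives $6^{-r}\le\rho\le2(0.53)^r$, and also
$$(-1)^{|A|}\partial_AU_0(T)=\frac1Z\int_K^\infty e^{-y}y^{r-|A|}\left(1-\tfrac1y\right)^{|T\setminus A|}dy\ge\frac c{r^3}\qquad(|A|\le3). \tag{6}$$

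Now set
$$U=U_0+30\rho\,WH_\omega,\qquad v=30\rho\,W\,D(h_\omega\iota),$$
$$u_0=(1+D)U-v,\qquad u_i=-\partial_iU\quad(i\in[r]).$$

**Lemma 4.4.** *The functions $u_0,\dots,u_r$ are non-negative, non-increasing and supermodular. Moreover, $u_0(\emptyset)\le2\rho$.*

*Proof.* We must check that $(-1)^{|A|}\partial_Au_i\ge0$ whenever $|A|\le2$.

Let $i\ge1$. The expression vanishes if $i\in A$. Otherwise (6) applies, because $|U-U_0|\le60\,(5\cdot0.53^{10})^m$ is exponentially small in $r$.

For $i=0$, note that $W$ and $H_\omega$ depend on disjoint coordinates, and that $D\Pi\xi_1=0$. So (5) gives
$$u_0=\rho\left(1-\tfrac1K\right)^{|T|}+30\rho\big(H_\omega\,(1+D)W+r^{-5}W\,D\xi_2\big).$$
The required signed differences of the first term are at least $c\rho/r^2$. The second term is $O(\rho/r^3)$ at every point. Both claims follow. ∎

Partition $E$ into $r$ parts, each of size at least $\lfloor n/r\rfloor$. A set is independent if it has at most one element in each part. Choose a uniformly random base $O=\{o_1,\dots,o_r\}$. Let $T(S)$ be the set of parts met by $S$, and define
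$$u(S)=u_0(T(S\setminus O))+\sum_{i:\,o_i\notin S}u_i(T(S\setminus O)),\qquad f(S)=u(\emptyset)-u(S).$$

The class of non-negative, non-increasing supermodular functions is closed under sums, products and composition with union-preserving maps. It contains the indicator of $o_i\notin S$. By Lemma 4.4 it contains $u$. So $f$ is non-negative, monotone and submodular.

**Lemma 4.5.** *Let $S$ be independent with $|S\cap O|\le1$, and suppose that $T(S)\cap[m]$ is not bad for $\omega$. Then $u(S)=U(T(S))$.*

*Proof.* Put $T'=T(S\setminus O)$. By definition, $u_0+\sum_{i\ge1}u_i=U-v$. If $o_i\in S$, then independence gives $i\notin T'$, and so $U(T')-u_i(T')=U(T(S))$. Whether or not $S$ meets $O$, we obtain
$$u(S)=U(T(S))-v(T').$$

Since $h_\omega$ is harmonic, $v(T')\ne0$ requires $|T'\cap[m]|\in\{m/2-1,\ m/2\}$. It also requires $h_\omega$ to be non-zero within distance 1 of $T'\cap[m]$. Together, these conditions would make $T(S)\cap[m]$ bad. ∎

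*Proof of Theorem 1.2.* We may assume $Q\le n^2$. Extend the algorithm's output to a base, and count that base as one more query.

Consider an ideal run in which each query $S$ is answered by $U(\emptyset)-U(T(S))$. This run is independent of $O$. Hence some query contains two elements of $O$ with probability at most
$$(Q+1)\binom r2\lfloor n/r\rfloor^{-2}\le\frac{(Q+1)r^4}{n^2}.$$

The ideal run needs one value of $H_\omega$ per query, together with $H_\omega(\emptyset)$. By Lemma 4.3, it meets a bad set with probability at most $1/n$.

Suppose that neither event occurs and that the Gaussian entries are bounded. By Lemma 4.5, the real run coincides with the ideal one. Neither $\emptyset$ nor $[m]$ is bad, so $H_\omega(\emptyset)=O(r^{-4})$ and $H_\omega([m])=1+O(r^{-4})$. The output therefore has value at most
$$U(\emptyset)-U([r])\le1-\tfrac1e-8\rho .$$
On the other hand, $f(O)=U(\emptyset)-u_0(\emptyset)\ge1-3\rho$. The ratio is thus below $1-\frac1e-\rho$, and $\rho\ge6^{-r}\ge n^{-C}$ for a suitable constant $C$. ∎

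## 5 Non-Monotone Functions

We recall the definition of $\chi$ from [11]. Let $\mathbf q\in(0,1)^k$ be rational. For a polynomial $J(\mathbf u,\mathbf v)$ on $[0,1]^{2k}$, put
$$b_j(\mathbf w)=\big((1-q_j)\partial_{u_j}J-q_j\partial_{v_j}J\big)(\mathbf w,\mathbf w).$$
Call $J$ *balanced* if every $b_j$ vanishes identically. Then $\chi$ is the infimum of
$$\frac{\max_{\mathbf 0\le\mathbf w\le\mathbf q}J(\mathbf w,\mathbf w)}{J(\mathbf 1,\mathbf 0)}$$
over all $k$ and $\mathbf q$, and all balanced rational polynomials that are positive and have entrywise negative Hessian on the cube. Real coefficients give the same infimum, because balance is a rational linear condition and the other conditions are open.

### Bounding the Multipliers

Fix $q_j=j/(k+1)$ for $j\in[k]$, and let $M=4n^4k^3(k+1)^2$.

**Lemma 5.1.** *Let $J$ be a polynomial of degree at most $n$ that is non-negative and has entrywise non-positive Hessian on the cube. Let $b^*=\max_{j,\,\mathbf w\in[0,1]^k}|b_j(\mathbf w)|$. Then*
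$$\max_{\mathbf 0\le\mathbf w\le\mathbf q}J(\mathbf w,\mathbf w)+Mb^*\ge\chi J(\mathbf 1,\mathbf 0).$$

*Proof.* Put $\bar w_j=q_ju_j+(1-q_j)v_j$. For $\lambda>2n^4k(k+1)^2b^*$, define
$$J_1=\sum_j(u_j-v_j)\,b_j(\bar{\mathbf w}),\qquad J_2=\lambda\Big(2k^2-\big(\textstyle\sum_j\bar w_j\big)^2\Big).$$
The operator $(1-q_j)\partial_{u_j}-q_j\partial_{v_j}$ annihilates $\bar{\mathbf w}$ and sends $u_j-v_j$ to 1. Hence $J-J_1+J_2$ is balanced.

The polynomial $J_1$ has degree at most $n$ and satisfies $|J_1|\le kb^*$. By Markov's inequality for polynomials, differentiation on $[0,1]$ increases the maximum norm by a factor of at most $2n^2$. So the Hessian entries of $J_1$ are at most $4n^4kb^*$ in absolute value.

The Hessian entries of $J_2$ are at most $-2\lambda/(k+1)^2$, and $|J_1|<J_2\le2\lambda k^2$. Thus $J-J_1+J_2$ is admissible in the definition of $\chi$. It is at least $J$ everywhere, and at most $J+2\lambda k^2$ on the diagonal. Letting $\lambda$ decrease to its lower bound proves the claim. ∎

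For a labelling $\ell:E\to[k]$, let $\mathbf w^\ell\in[0,1]^E$ be the vector with coordinates $w_{\ell(a)}$.

**Lemma 5.2.** *There is a finitely supported distribution, depending only on $n$ and $k$, over tuples $(\mathbf w,\mathbf w',j,s)$ with $\mathbf 0\le\mathbf w\le\mathbf q$, $\mathbf w'\in[0,1]^k$, $j\in[k]$ and $s=\pm1$, that has the following property. For every non-negative submodular $f$, every labelling $\ell$ and every $\mathbf y\in[0,1]^E$,*
$$\chi F(\mathbf y)\le\mathbb E\big[F(\mathbf w^\ell)+\langle\mathbf g,\mathbf y-\mathbf q^\ell\rangle\big],\qquad\text{where } g_a=Ms\,\mathbf 1[\ell(a)=j]\,\partial_aF(\mathbf w'^\ell).$$

*Proof.* It suffices to treat $\mathbf y=\mathbf 1_S$, since averaging over $S=R(\mathbf y)$ gives the general case. The inequality is linear in $f$. So it also suffices to treat the vertices of the polytope of submodular functions with values in $[0,1]$. This leaves finitely many triples $(f,S,\ell)$.

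For each triple, substitute into $F$ the variable $u_{\ell(a)}$ when $a\in S$, and $v_{\ell(a)}$ otherwise. The resulting polynomial equals $f(S)$ at $(\mathbf 1,\mathbf 0)$ and $F(\mathbf w^\ell)$ at $(\mathbf w,\mathbf w)$. For this polynomial,
$$b_j(\mathbf w')=\sum_{a:\,\ell(a)=j}\big(\mathbf 1_S(a)-q_j\big)\,\partial_aF(\mathbf w'^\ell).$$

Any mixture of these polynomials satisfies the hypotheses of Lemma 5.1. Hence, for every distribution over triples, some tuple satisfies the desired inequality on average. The set of tuples is compact and the payoffs are continuous. The minimax theorem gives one distribution that works for all triples, and Carathéodory's theorem makes its support finite. ∎

### Optimisation

**Lemma 5.3.** *Let $1/\epsilon\ge20$ be an integer. With unrestricted computation, $(n/\epsilon)^{O(1)}$ oracle calls suffice to find an independent set of expected value at least $(\chi-5\epsilon)\mathrm{OPT}$.*

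*Proof.* Take $k+1=n/\epsilon^2$, and let $O$ be an optimal set. We maintain a point $\mathbf z\in P(\mathcal M)$. In each round, put
$$\mathbf x=(1-2\epsilon)\mathbf z+\tfrac\epsilon n\mathbf 1\in P(\mathcal M).$$
Round $\mathbf x$ down coordinatewise to a grid vector $\mathbf q^\ell$. Then $\mathbf q^\ell=\boldsymbol\theta\odot\mathbf x$ with $\boldsymbol\theta\in[1-\epsilon,1]^E$, where $\odot$ is the coordinatewise product.

Apply Lemma 5.2 with
$$\mathbf y=\boldsymbol\theta\odot\big((1-2\epsilon)\mathbf 1_O+\tfrac\epsilon n\mathbf 1\big).$$
The coordinates of $\mathbf y$ are at least $1-3\epsilon$ on $O$ and at most $\epsilon$ elsewhere. Lemma 1.5(i) gives $F(\mathbf y)\ge(1-4\epsilon)\mathrm{OPT}$. Therefore
$$(\chi-4\epsilon)\mathrm{OPT}\le\mathbb E\big[F(\mathbf w^\ell)+\langle(1-2\epsilon)\,\boldsymbol\theta\odot\mathbf g,\ \mathbf 1_O-\mathbf z\rangle\big]. \tag{7}$$

Draw a tuple and one sample of $R(\mathbf w'^\ell)$. With $n+1$ value calls, we obtain an unbiased estimate $\hat{\mathbf g}$ of $(1-2\epsilon)\,\boldsymbol\theta\odot\mathbf g$. Let $f^*=\max_{|S|\le1}f(S)\le\mathrm{OPT}$. Since $0\le f\le nf^*$, we have $\|\hat{\mathbf g}\|_2\le Mn^{3/2}f^*$.

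Update $\mathbf z$ by online projected gradient ascent. Each projection onto $P(\mathcal M)$ takes polynomially many independence calls [19]. Over $N$ rounds, the average regret of this method is at most the diameter times the gradient bound, divided by $\sqrt N$ [20]. The diameter is at most $\sqrt n$. For $N=(Mn^2/\epsilon)^2$, the average of $\langle\hat{\mathbf g},\mathbf 1_O-\mathbf z\rangle$ is thus at most $\epsilon\,\mathrm{OPT}$.

By (7), the point $\mathbf w^\ell$ from a uniformly random round has expected value at least $(\chi-5\epsilon)\mathrm{OPT}$. It satisfies $\mathbf w^\ell\le\mathbf x$, so it lies in $P(\mathcal M)$. We round it by Lemma 1.5(ii). ∎

To recover the error, we subtract a constant from the objective. The decomposition below is the one used to approximate submodular functions by directed cuts [21].

*Proof of Theorem 1.3.* We check $\emptyset$ directly, and also $E$ if it is independent. So assume that the optimal set $O$ is neither of them.

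For distinct $a,b\in E$, let $S_{ab}$ minimise $f$ among the sets that contain $a$ and avoid $b$. Put $\mu_{ab}=f(S_{ab})$. Submodular minimisation finds these sets with polynomially many calls [19]. We have
$$O=\bigcup_{a\in O}\ \bigcap_{b\notin O}S_{ab}.$$
For non-negative submodular $f$, both $f(X\cup Y)$ and $f(X\cap Y)$ are at most $f(X)+f(Y)$. Hence $\mu_{ab}\ge\mathrm{OPT}/n^2$ for some $a\in O$ and $b\notin O$.

For every pair $(a,b)$, contract $a$ and delete $b$. Apply Lemma 5.3, with $\epsilon=1/(20n^2)$, to the non-negative submodular function $S\mapsto f(S+a)-\mu_{ab}$. Add $a$ to the result, and return the best set found.

For the pair identified above, the expected value is at least
$$\mu_{ab}+(\chi-5\epsilon)(\mathrm{OPT}-\mu_{ab})\ge(\chi-5\epsilon)\mathrm{OPT}+\frac{\mu_{ab}}2\ge\Big(\chi+\frac1{4n^2}\Big)\mathrm{OPT},$$
where we used $\chi\le\frac12$. ∎

## 6 Discussion and Future Work

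For monotone functions, the error in the ratio can be removed at a cost that depends polynomially on the rank and only logarithmically on $n$ per element. With feasible queries and bounded error this is impossible. Taking $\epsilon=n^{-C}$ in Theorem 1.2 also rules out any bound of the form $n\cdot\mathrm{poly}(r,\log(n/\epsilon))$ in that model. Matroid constraints are therefore harder there than cardinality constraints.

Three questions remain. The first is whether $\tilde O(n)$ unrestricted calls suffice for the exact ratio at every rank. The second is whether a superlinear lower bound holds for guarantees in expectation; our instance does not give one, since a rare discovery of the optimum outweighs its small gap. The third is whether the distribution in Lemma 5.2 can be sampled efficiently, which is the main obstacle to a polynomial-time $\chi$-approximation.
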